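\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\sat}{\mathrm{SAT}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ccac}{\mathrm{CCAC}}
\newcommand{\dcac}{\mathrm{DCAC}}
\newcommand{\lock}{\mathrm{lock}}
\newcommand{\pick}{\mathrm{pick}}

\title{What Hybrid Elections Can Inherit\\ Without Candidate Names}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hemaspaandra, Hemaspaandra, and Rothe combine election systems into a hybrid that keeps every resistance to control of every constituent. The hybrid reads the candidates' names to decide which constituent to follow. We ask whether names are needed. We consider polynomial-time systems that treat all voters alike and all candidates alike, and we allow any such combination that elects everyone whom all constituents elect and no one whom none elects.

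Unless $\p=\np$, names are needed. For each of the eight types of control by partition of candidates we give two systems, one resistant to that type and one to adding candidates, such that every combination has one of these two control problems in $\p$. For the other twelve types simultaneously, nonmembership in $\p$ can be preserved by a switch that is tailored to the constituents but sees only the size of the election. Such a switch can also preserve exponential hardness for the eight adding and deleting types. If SAT is exponentially hard, no partition type can be added to those eight. Finally, for constituents obeying three common axioms, one explicit name-free switch preserves $\np$-hardness for eighteen of the twenty standard types.
\end{abstract}

\section{Introduction}

The organizer of an election can often change its outcome without changing any ballot, by adding, deleting, or partitioning candidates or voters. Bartholdi, Tovey, and Trick~\cite{btt} called this \emph{control} and proposed $\np$-hardness as a defense. Together with the destructive versions and the tie-handling rules of~\cite{hhr07}, their attacks make up twenty standard control types.

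Different systems resist different types, so one would like to pool their strengths. Hemaspaandra, Hemaspaandra, and Rothe~\cite{hhr09} showed how. Their system $\mathit{hybrid}(\E_0,\dots,\E_{k-1})$ treats candidate names as numbers and follows $\E_i$ when all names are congruent to $i$ modulo $k$. If the constituents ignore names, the hybrid resists every type that at least one of them resists. As those authors point out, this has a price: renaming the candidates can change the hybrid's winner.

This paper asks whether the price must be paid. An election carries plenty of information besides names, so the following statement is plausible.
\begin{quote}
Any finitely many name-independent election systems can be combined into a name-independent system that has all of their resistances.
\end{quote}
We show that it is false unless $\p=\np$. This is so even if the combination is designed with full knowledge of the constituents, and even if it may merge their winner sets instead of choosing one. We then determine how much hardness can be kept. The twenty types fall into three groups (Theorem~\ref{t:main}).
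\begin{itemize}
\item For the eight adding and deleting types, exponential hardness can always be kept. It suffices to switch on the number of candidates plus voters.
\item The four voter-partition types can be included if we ask only that the control problems stay outside $\p$. If SAT is exponentially hard, none of them can be included while keeping exponential hardness or $\np$-hardness.
\item Unless $\p=\np$, none of the eight candidate-partition types can be included even if we ask only to stay outside $\p$.
\end{itemize}

The difference lies in how small elections affect large instances. When objects are added or deleted, the outcomes of small elections can be bypassed with a limited exhaustive search. When candidates are partitioned, the outcome of one fixed small election can give the chair a shortcut in every hard instance. We build pairs of systems for which \emph{every} election on which they disagree is such a shortcut. A combination must then give up either all of the second system's hardness or all of the first's.

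Our counterexamples are artificial, and we show that to some extent they must be. For constituents such as plurality, Borda, Copeland, and Condorcet, a simple rule that looks only at the numbers of voters and candidates preserves $\np$-hardness for eighteen types (Theorem~\ref{t:eighteen}). For arbitrary constituents we preserve $\np$-hardness itself only for the deleting types, under a hardness hypothesis and with nonuniform reductions (Theorem~\ref{t:deleting}). We do not settle this for the adding types.

The closest earlier work is~\cite{hhr09}. Later papers found particular systems with very many resistances, such as fallback voting~\cite{efrs} and normalized range voting~\cite{menton}, but they do not give a way to combine arbitrary systems. Voting rules have been composed to make \emph{manipulation} hard, sequentially in~\cite{cs,el} and in parallel by Narodytska, Walsh, and Xia~\cite{nwx}. The last of these papers shows that its particular run-off combinator can lose $\np$-hardness of manipulation. Carleton et al.~\cite{carleton} take care to avoid names when separating control types. We know of no earlier impossibility result that covers all name-independent combinations. We borrow three tools: delayed diagonalization~\cite{ladner,schoening}, an advice argument of Gu, Hitchcock, and Pavan~\cite{ghp}, and a classical infinite antichain of permutations (see~\cite{sb,amr}).

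Section~\ref{s:defs} gives the definitions. Section~\ref{s:results} presents the results, the positive ones before the main counterexamples. Appendix~\ref{a:defer} contains the proof for partition of voters.

\section{Elections, Control, Blends, and Inheritance: Definitions and Discussion}\label{s:defs}

\subsection{Elections}

An election $(C,V)$ consists of a finite set of candidates and a multiset of linear orders on it, given as a list. Its \emph{size} is $|C|+|V|$. A candidate is \emph{first} (\emph{last}) if every vote ranks it first (last). Votes are restricted in the usual way when only some candidates take part.

An election system maps each election to a possibly empty set of winners. \emph{All systems in this paper have polynomial-time winner problems.} A system is \emph{fair} if it commutes with every one-to-one renaming of the candidates. This is the candidate-anonymity of~\cite{hhr09}. Since $V$ is a multiset, the order of the ballots is ignored as well.

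\subsection{Types of Control}

An instance specifies a distinguished candidate $c$. In \emph{constructive} control the chair wants $c$ to be the unique winner, and in \emph{destructive} control the chair wants to prevent this. The possible actions are as follows.
\begin{description}
\item[Adding.] Add any subset of a given set of spoiler candidates, or add voters from a given pool, up to a given budget.
\item[Deleting.] Delete candidates other than $c$, or delete voters, up to a given budget.
\item[Partition of candidates.] Split $C$ into $(C_1,C_2)$. In the plain version, the survivors of $(C_1,V)$ meet all of $C_2$ in a final. In the run-off version, they meet the survivors of $(C_2,V)$.
\item[Partition of voters.] Split $V$ into $(V_1,V_2)$. The survivors of $(C,V_1)$ and $(C,V_2)$ meet in a final.
\end{description}
Finals use all of $V$. In model TP all winners of a first round survive, and in model TE only a unique winner does. Parts may be empty and budgets may be zero. This gives four adding types, four deleting types, eight candidate-partition types, and four voter-partition types.

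For a type $\Phi$, let $\Phi(\E)\in\np$ be the set of instances on which the chair can succeed under $\E$. We write $\ccac$ and $\dcac$ for constructive and destructive control by adding candidates. As in~\cite{hhr09}, $\E$ is \emph{resistant} to $\Phi$ if $\Phi(\E)$ is $\np$-hard and $\E$ is \emph{susceptible}, meaning that some action achieves a goal that was not already met. Our positive results concern only the hardness of $\Phi(\E)$.

\subsection{Degrees of Hardness}

Let $t_M(N)$ be the longest running time of algorithm $M$ on inputs of length at most $N$. A language is \emph{exponentially hard} if there is an $\varepsilon>0$ such that every $M$ deciding it has $t_M(N)>2^{N^\varepsilon}$ for all large $N$. This property passes upward along polynomial-time Turing reductions. So if SAT is exponentially hard, which is a weak almost-everywhere form of the exponential time hypothesis, then so is every $\np$-hard set.

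\subsection{Blends, Switches, and Inheritance}

\begin{definition}
A system $\HH$ is a \emph{blend} of $\E_0,\dots,\E_{k-1}$ if, for every election $e$,
\[
\bigcap_i\E_i(e)\ \subseteq\ \HH(e)\ \subseteq\ \bigcup_i\E_i(e).
\]
A \emph{switch} is a polynomial-time function $\sigma$ from elections to $\{0,\dots,k-1\}$ that is invariant under renaming. It defines the blend $\sigma[\E_0,\dots,\E_{k-1}]$ that maps $e$ to $\E_{\sigma(e)}(e)$.
\end{definition}

The hybrid of~\cite{hhr09} is a blend, though in general not a fair one. A switch applied to fair systems yields a fair blend. Some link between the combination and its constituents is needed for our question to make sense, since otherwise one could discard them and use an unrelated system. Being a blend is a weak such link.

\begin{definition}
Let $\T$ be a set of control types. A property of languages is \emph{fairly inheritable on $\T$} if all fair systems $\E_0,\dots,\E_{k-1}$ have a fair blend $\HH$ such that, for each $\Phi\in\T$, the language $\Phi(\HH)$ has the property whenever some $\Phi(\E_i)$ does.
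\end{definition}

The blend may depend arbitrarily on the constituents. Our negative results exclude all fair blends, while our positive results use switches that see only the numbers of candidates and voters.

\section{Inheritance Without Names: Switches, Sizes, and Partitions}\label{s:results}

Table~\ref{tab} summarizes our results for arbitrary fair constituents.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Control by & Not in $\p$ & Exponentially hard & $\np$-hard\\
\hline
Deleting & Yes (\ref{t:twelve}) & Yes (\ref{t:eight}) & Yes$^{c}$ (\ref{t:deleting})\\
Adding & Yes (\ref{t:twelve}) & Yes (\ref{t:eight}) & Open\\
Partition of voters & Yes (\ref{t:twelve}) & No$^{b}$ (\ref{t:pv}) & No$^{b}$ (\ref{t:pv})\\
Partition of candidates & No$^{a}$ (\ref{t:pc}) & No$^{b}$ (\ref{t:pc}) & No$^{a}$ (\ref{t:pc})\\
\hline
\end{tabular}
\caption{Fair inheritability. The Yes entries of a column hold simultaneously. No means failure for each type of that row paired with one adding-candidates type. Assumptions: $^a$\,$\p\ne\np$; $^b$\,SAT is exponentially hard; $^c$\,the hypothesis of Theorem~\ref{t:deleting}, with reductions by polynomial-size circuits.}\label{tab}
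\end{table}

\begin{theorem}\label{t:main}
Let $\T$ be a set of standard control types that contains $\ccac$ and $\dcac$.
\begin{enumerate}
\item Assume $\p\ne\np$. Nonmembership in $\p$ is fairly inheritable on $\T$ if and only if $\T$ contains no candidate-partition type.
\item Assume SAT is exponentially hard. Exponential hardness is fairly inheritable on $\T$ if and only if $\T$ contains no partition type.
\end{enumerate}
In the negative cases of either part, under that part's assumption, $\np$-hardness is not fairly inheritable on $\T$ either.
\end{theorem}

The ``if'' directions are Theorems~\ref{t:twelve} and~\ref{t:eight}, which need no assumption. The rest follows at once from Theorems~\ref{t:pc} and~\ref{t:pv}.

\subsection{Fixed Switches}

The hybrid of~\cite{hhr09} uses one routing rule for all $k$-tuples of constituents. Without names this fails for every single type.

\begin{theorem}\label{t:fixed}
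For every $k\ge2$, switch $\sigma$, and standard type $\Phi$, there are fair systems $\E_0,\dots,\E_{k-1}$ such that one of them is resistant to $\Phi$ and $\sigma[\E_0,\dots,\E_{k-1}]$ is not.
\end{theorem}

\begin{proof}
Suppose otherwise. By~\cite{hhr09}, some fair system $\E$ is resistant to $\Phi$: plurality, Condorcet, or the system called $\E_{\text{not-all-one}}$ there. Let $\mathcal N$ be the system that elects nobody. Then $\HH=\sigma[\E,\mathcal N,\dots,\mathcal N]$ is fair and resistant, and hence so is $\sigma[\mathcal N,\HH,\mathcal N,\dots,\mathcal N]$. But $\HH$ elects nobody where $\sigma=1$. So the latter system is $\mathcal N$, which is not susceptible.
\end{proof}

A fixed switch can do well on a restricted class. Call a fair system \emph{well-behaved} if it obeys the following three axioms, as plurality, Borda, Copeland, and Condorcet do.
\begin{enumerate}
\item Replacing every vote by $t\ge1$ copies does not change the winners.
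\item Given at least one vote and two candidates, deleting a last candidate does not change the winners.
\item A lone candidate wins. Of two candidates, one is the unique winner exactly when a strict majority prefers it.
\end{enumerate}
Let $\nu(n)$ be the exponent of $2$ in $n$. For an election with $m$ candidates and $n$ voters put
\[
\sigma^*=\begin{cases}\nu(n)\bmod k&\text{if } n\ge m \text{ and } n>0,\\ m\bmod k&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{t:eighteen}
Let $\E_0,\dots,\E_{k-1}$ be well-behaved and let $\HH=\sigma^*[\E_0,\dots,\E_{k-1}]$. Then $\Phi(\E_i)\le^p_m\Phi(\HH)$ for every $i$ and every standard type $\Phi$ other than the two types of partition of voters in model TP.
\end{theorem}

\begin{proof}
By axiom 3, the instances with two candidates, one voter, and nothing to add or delete include a member and a nonmember of $\Phi(\HH)$. So the reduction may solve easy instances itself. These include candidate-control instances without voters, where by fairness only the numbers of candidates matter. They also include voter-control instances with one candidate.

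For any other candidate-control instance, with $n$ voters, choose the least $a$ such that $2^a$ is at least the total number of candidates and $\nu(n)+a\equiv i\pmod k$. Replace each vote by $2^a$ copies. Every election that can now arise is routed to $\E_i$, and axiom 1 applies.

For any other voter-control instance, append dummy candidates to the bottom of all votes, in a fixed order, until the number of candidates exceeds the total number of voters and is congruent to $i$. Every election on the full candidate set is routed to $\E_i$. If it has a vote, its winners are unchanged by axiom 2. If it has none, then by fairness it has no unique winner, with or without the dummies. The final of a TE partition may be routed elsewhere. However, it has at most two candidates, so by axiom 3 all constituents agree on its unique winner.\footnote{The final does need separate attention, since its candidate set is smaller. The September 2008 version of~\cite{hhr09} overlooks this in claiming that its hybrid inherits immunity (nonsusceptibility) to partition of voters. Let $\E_0$ elect only lone candidates. Let $\E_1$ elect the voter's favorite if there are exactly one voter and at least three candidates, and nobody otherwise. Both are immune to constructive partition of voters. Under their hybrid, the election with two votes $0>1>2$ has no winner, but $0$ wins if the voters are separated. We do not use that claim.}
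\end{proof}

\subsection{Switching by Size}

We return to arbitrary fair constituents, so by Theorem~\ref{t:fixed} the switch will have to depend on them. The first step is to show that small elections can be bypassed.

\begin{lemma}\label{l:bypass}
Let $\Phi$ be an adding or deleting type, and let $\E,\HH$ be systems. There is an algorithm that, given $L\ge1$ and an instance of length $N\ge2$, runs in time $N^{O(L)}$ and makes queries to $\Phi(\HH)$ of length at most $N^2$. It decides the instance's membership in $\Phi(\E)$ whenever $\E$ and $\HH$ agree on all elections with size in $[L,N]$.
\end{lemma}

\begin{proof}
Call the candidates or voters being added or deleted \emph{objects}.

For a deleting type, test directly under $\E$ every legal action that leaves fewer than $L$ objects. If there are at least $L$ objects, also lower the budget as far as needed to ensure that $L$ remain, and query the resulting instance.

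For an adding type, test directly every legal action that adds fewer than $L$ objects. For each legal way of adding exactly $L$ objects, move them into the election, reduce the budget (if any) by $L$, and query the resulting instance.

The tests and queries cover exactly the original actions. Every election arising from a query has size in $[L,N]$.
\end{proof}

\begin{lemma}\label{l:finite}
Let $\Phi$ be an adding, deleting, or voter-partition type. Suppose $\E$ and $\HH$ agree on all elections of size at least some constant $L$. If $\Phi(\HH)\in\p$, then $\Phi(\E)\in\p$.
\end{lemma}

\begin{proof}
For adding and deleting, use Lemma~\ref{l:bypass}. Consider partition of voters with $m$ candidates and $n$ voters. If $m,n\ge L$, both first rounds and the final have size at least $L$, so the answers for $\E$ and $\HH$ coincide. If $n<L$, there are at most $2^L$ partitions to try. If $m<L$, the multiset of votes has at most $(n+1)^{L!}$ partitions.
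\end{proof}

\begin{theorem}\label{t:twelve}
Nonmembership in $\p$ is fairly inheritable on the set of all twelve adding, deleting, and voter-partition types, by a switch that depends only on size.
\end{theorem}

\begin{proof}
We use delayed diagonalization~\cite{ladner,schoening}. List all triples $(\Phi,i,M)$, where $\Phi$ is one of the twelve types, $\Phi(\E_i)\notin\p$, and $M$ is a clocked polynomial-time machine. Only finitely many pairs $(\Phi,i)$ occur, so the list is computable. If it is empty, use $\E_0$.

We describe a process with one stage per triple. An outer loop runs through $s=0,1,2,\dots$. For each $s$ it executes one step of the current stage and records that stage's index $i$ as $\sigma(s)$. Thus $\sigma(s)$ is computable in time polynomial in $s$. Let $\HH$ follow $\E_{\sigma(s)}$ on elections of size $s$.

Suppose the stage for $(\Phi,i,M)$ begins at $s_0$. Let $\mathcal G$ follow the recorded choices on sizes below $s_0$, and $\E_i$ on all other sizes. By Lemma~\ref{l:finite}, $\Phi(\mathcal G)\notin\p$. The stage searches exhaustively for a string $I$ on which $M$ disagrees with $\Phi(\mathcal G)$, and so it finds one. It then idles until $s>|I|$ and ends.

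Every election arising from $I$ has size at most $|I|$, and on those sizes $\HH$ equals $\mathcal G$. So $M$ does not decide $\Phi(\HH)$. Every stage ends, and hence every triple is handled.
\end{proof}

For adding and deleting, the intervals can be given explicitly. For an integer $d\ge2$ put $b_j=2^{d^j}$. Let $\HH_d$ follow $\E_{j\bmod k}$ on sizes in $[b_j,b_{j+1})$, and $\E_0$ on sizes below $2$.

\begin{theorem}\label{t:eight}
Exponential hardness is fairly inheritable on the set of all eight adding and deleting types. For given constituents, $\HH_d$ works for all large $d$.
\end{theorem}

\begin{proof}
Only finitely many pairs $(\Phi,i)$ matter, so fix one for which $\Phi(\E_i)$ is exponentially hard, with constant $\varepsilon\le1$. Let $d\ge4/\varepsilon$, and let $M$ decide $\Phi(\HH_d)$.

Define $M'$ as follows. On an input of length $N$, it takes the least $j\equiv i\pmod k$ with $N<b_{j+1}$. It then runs the algorithm of Lemma~\ref{l:bypass} with $L=b_j$, using $M$ to answer queries. This decides $\Phi(\E_i)$. Since $b_{j+1}=b_j^d$, for all large $j\equiv i$ we have
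\[
2^{b_j^3}\ <\ t_{M'}(b_{j+1}-1)\ \le\ b_{j+1}^{O(b_j)}\,t_M(b_{j+1}^2)\ \le\ 2^{b_j^2}\,t_M(b_{j+2}).
\]
Hence $t_M(b_{j+2})>2^{b_j}$.

Given a large $N$, take the largest $j\equiv i$ with $b_{j+2}\le N$. Then $N<b_{j+k+2}$, so $b_j>N^\delta$ for $\delta=d^{-(k+2)}$. Therefore $t_M(N)>2^{N^\delta}$.
\end{proof}

For deleting, the same blend retains $\np$-hardness in a nonuniform sense. The hypothesis below, and the idea of using a hard string as advice, come from Gu, Hitchcock, and Pavan~\cite{ghp}.

\begin{theorem}\label{t:deleting}
Assume there are $X\in\np$ and $\varepsilon>0$ such that no language decidable in time $2^{n^\varepsilon}$ coincides with $X$ at infinitely many lengths $n$. Let $\Phi$ be a deleting type with $\Phi(\E_i)$ $\np$-hard. Then, for all large $d$, $\Phi(\HH_d)$ is $\np$-hard under many-one reductions computed by polynomial-size circuits.
\end{theorem}

\begin{proof}
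Let $f$ reduce $\{(x,y):x\in\sat,\ y\in X\}$ to $\Phi(\E_i)$. Choose $a$ with $|f(x,y)|\le|y|^a$ whenever $|x|\le|y|$ and $|y|\ge2$. Fix integers $r\ge\max(1,3/\varepsilon)$ and $d>ar$.

For $y$ of length $n$, put $L=\lfloor n^{1/r}\rfloor$. Call $y$ \emph{exposed} if, for some $x$ with $|x|\le L$, the instance $f(x,y)$ has a successful action under $\E_i$ that leaves fewer than $L$ objects. Exposed strings lie in $X$, and exposure is decidable in time $2^{O(L\log L)}$, which is eventually below $2^{n^\varepsilon}$. So at every large length $X$ contains an unexposed string.

Given a long $x$, let $L=b_j$ for the least $j\equiv i\pmod k$ with $b_j\ge|x|$. This is polynomial in $|x|$. Take as advice an unexposed $y\in X$ of length $L^r$. Output $f(x,y)$, with its budget lowered to ensure that $L$ objects remain. If that is impossible, output a fixed nonmember. Since $y\in X$ is unexposed, a successful action under $\E_i$ remains exactly when $x\in\sat$. All elections that can arise have size in $[L,L^{ar}]$, where $\HH_d$ follows $\E_i$.
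\end{proof}

\subsection{Partition of Candidates}\label{ss:pc}

We now show that Theorem~\ref{t:twelve} extends to none of the remaining eight types.

\begin{theorem}\label{t:pc}
Let $\Phi$ be a candidate-partition type. Let $\Psi=\ccac$ if $\Phi$ is destructive, and $\Psi=\dcac$ if $\Phi$ is constructive. There are fair systems $\A$, resistant to $\Phi$, and $\B$, resistant to $\Psi$, such that every fair blend $\HH$ of $\A$ and $\B$ has $\Phi(\HH)\in\p$ or $\Psi(\HH)\in\p$.
\end{theorem}

By contrast, $\mathit{hybrid}(\A,\B)$ resists both types. We first build the elections on which $\A$ and $\B$ will behave exceptionally.

Let $\Lambda=\{2^{2^j}:j\ge2\}$. Call a binary string \emph{admissible} if its length is in $\Lambda$ and it has equally many zeros and ones. Fix a polynomial-time relation $R$, holding only between admissible strings of equal length, such that
\[
Z=\{x:(\exists w)\,R(x,w)\}
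\]
is $\np$-complete. To obtain one, pad formulas and assignments to a common suitable length and encode each bit $b$ as $b\bar b$. Our reductions from $Z$ send inadmissible strings to a fixed nonmember.

The \emph{graph} of a two-voter election joins two candidates when the voters disagree about them. Deleting candidates yields an induced subgraph. For two ordered pairs of votes $e,e'$ on disjoint candidate sets, $e\oplus e'$ places $e$ above $e'$ in both votes. Let $D_s$ consist of two opposite votes on $s$ candidates, so its graph is complete.

For $\ell\in\Lambda$, take the votes $1>2>\dots>\ell$ and
\[
2>4>1>6>3>8>5>\dots>\ell>\ell-3>\ell-1.
\]
Their graph is the path $2,1,4,3,\dots,\ell,\ell-1$. Replace each end of this path by two candidates that are consecutive and identically ordered in both votes, and call the result $F_\ell$. Its graph is a tree on $\ell+2$ vertices with exactly two vertices of degree three, at distance $\ell-3$. So $F_\ell$ contains $F_{\ell'}$ only if $\ell'=\ell$. This is the classical antichain mentioned in the introduction.

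For a binary string $u$, let $\langle u\rangle=D_{2+u_1}\oplus D_{2+u_2}\oplus\cdots$. Let $U_\ell$ be the sum of $\ell$ copies of $D_\ell$. For admissible $x$ of length $\ell$ and any $w\in\{0,1\}^\ell$, define
\begin{align*}
Y(x,w)&=D_1\oplus\langle x\rangle\oplus F_\ell\oplus\langle w\rangle\oplus U_\ell\oplus D_1,\\
\pick(x,w)&=D_1\oplus D_{\ell+2x_1+w_1}\oplus\dots\oplus D_{\ell+2x_\ell+w_\ell}\oplus D_1.
\end{align*}
We call $Y(x,w)$ a \emph{key} if $R(x,w)$ holds, and we call $\lock(x)=Y(x,1^\ell)$ a \emph{lock}. The election $\pick(x,w)$ is a \emph{true pick} if $R(x,w)$ holds and a \emph{false pick} otherwise. Each of these has \emph{level} $\ell$, and all renamed copies count as well.

The summands $D_s$ and $F_\ell$ are the connected components of the graph, and both voters list them in the same order. So keys, locks, and picks form disjoint families and can be recognized in polynomial time, and each determines its $x$ and $w$.

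\begin{lemma}\label{l:gadgets}
\begin{enumerate}
\item Keys, locks, and true picks have an even number of candidates.
\item Every key, lock, or pick contains every pick of lower level, as a subelection with the same first candidate.
\item If $x\in Z$, then $\lock(x)$ contains a key with the same first candidate. Every lock contained in $D_1\oplus\lock(x)$ has level $|x|$, and if $D_1\oplus\lock(x)$ contains a key, then $x\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The three candidate counts are $\ell^2+6\ell+4$, $\ell^2+13\ell/2+4$, and $\ell^2+3\ell/2+2$, and $4$ divides $\ell$. This proves part 1.

An election of level $\ell$ has $\ell$ complete components of size at least $\ell$ between its first and last candidates. A pick of lower level $\ell'$ needs only $\ell'$ components, each of size at most $\ell'+3\le\ell$. This proves part 2.

For part 3, if $R(x,w)$ holds, shrink $\langle1^\ell\rangle$ to $\langle w\rangle$ by deleting $\ell/2$ candidates. Conversely, suppose $D_1\oplus\lock(x)$ contains $Y(x',w')$, of level $\ell'$. The graph of $F_{\ell'}$ is connected and not complete, so it lies inside $F_\ell$. Hence $\ell'=\ell$ and it fills $F_\ell$. The part $\langle x'\rangle$ comes earlier and has no isolated vertex, so it lies inside $\langle x\rangle$. Both have $5\ell/2$ candidates, and therefore $x'=x$.
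\end{proof}

The \emph{pick instance} for $x$ consists of the election $\pick(x,0^\ell)$ and $\ell$ spoilers that complete it to $\pick(x,1^\ell)$. Adding spoilers produces exactly the elections $\pick(x,w)$. Note that $\pick(x,0^\ell)$ is false.

\begin{proof}[Proof of Theorem~\ref{t:pc}]
Both systems will elect nobody unless there are exactly two voters, so only such instances need attention. In each reduction below the chair's goal is unmet before the chair acts, so the reductions also show susceptibility. For a pick $p$, let $K(p)$ be the largest number of candidates in a key, lock, or pick whose level is at most that of $p$.

\medskip\noindent\textbf{Destructive $\Phi$.}
Under $\A$, nobody wins a key. In any other two-voter election the first candidate wins if there is one, and nobody else wins. The system $\B$ is the same, except that a true pick is won by its last candidate instead of its first.

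Map $x$ to $\lock(x)$, with its first candidate $c$ distinguished. If $x\in Z$, let $C_1$ be a key containing $c$. This eliminates $c$ under $\A$. If $x\notin Z$, no subelection is a key, so $c$ is the unique winner of every round it enters. Thus $\A$ resists $\Phi$. The pick instances, with the last candidate distinguished, show that $\B$ resists $\ccac$.

Let $\HH$ be a fair blend. It differs from $\A$ only on true picks, where it elects a subset of the first and last candidates.

\emph{Case 1: The first candidate is among the winners of every true pick.}
Then a unique winner of any election is first in it. Suppose that adding a set of spoilers, one of which is $d$, makes $c$ the unique winner. Then $c$ is first in the original election, and also after adding only $d$. One of these two elections has an odd number of candidates, so it is neither a key nor a true pick, and $c$ wins it uniquely. It therefore suffices to try adding at most one spoiler, and $\ccac(\HH)\in\p$.

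\emph{Case 2: The first candidate does not win some true pick $p$.}
Put $K=K(p)$. We claim that if some partition succeeds, then one with a part of at most $K$ candidates does. This puts $\Phi(\HH)$ in $\p$.

If some voter ranks a candidate $d$ above $c$, take $C_1=\{c,d\}$. So assume that $c$ is first. If $c$ belongs to a copy of $p$ in the instance, take that copy as $C_1$. Otherwise, by Lemma~\ref{l:gadgets}(2), every key or pick that contains $c$ has at most $K$ candidates.

Now consider a partition with both parts larger than $K$. Any first round that contains $c$ is won by $c$ alone. In the plain version, the final contains $C_2$ and so has more than $K$ candidates. In the run-off version it has at most three. In neither case is it a key or a pick, so $c$ is its unique winner and the partition fails. This proves the claim.

\medskip\noindent\textbf{Constructive $\Phi$.}
Under $\A$, with two voters, a lone candidate wins, the first candidate wins a key or a lock, and there are no other winners. The system $\B$ is the same, except that the first candidate also wins each false pick. No blend ever has two winners, so TE and TP coincide.

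The pick instances, with the first candidate distinguished, show that $\B$ resists $\dcac$. For $\A$, map $x$ to the election $D_1\oplus\lock(x)$, with candidate set $C$ and with its first candidate $c$ distinguished.

If $x\in Z$, delete the first candidate of the lock and suitable $\ell/2$ others to obtain a key $S$ that contains $c$. The voters agree on $C-S$, so that election has no winner. Hence $(C-S,S)$ succeeds in both versions.

If $x\notin Z$, the only subelections with winners are singletons and locks with $|C|-1$ candidates. One of these locks is $C-\{c\}$. In the run-off version $c$ must win its part, so the parts are a singleton and a lock. Both have winners, and the two-candidate final has none. In the plain version the final must be $\{c\}$ or a lock. It is not $\{c\}$, because $C$ has no winner and $C-\{c\}$ has one. It is not a lock, because a first round never eliminates exactly one candidate. Thus $\A$ resists $\Phi$.

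Let $\HH$ be a fair blend. It is $\A$, except that some false picks may be won by their first candidates.

\emph{Case 1: $\HH=\A$.}
No two elections whose candidate counts differ by one both have winners. So the chair succeeds whenever a spoiler is available, and $\dcac(\HH)\in\p$.

\emph{Case 2: Some pick $p$ has a winner.}
Put $K=K(p)$. We claim that, once $|C|$ exceeds a suitable constant, if some partition succeeds then so does a partition $(C-S,S)$ with $|S|\le K$. This puts $\Phi(\HH)$ in $\p$.

If $C-\{c\}$ has no winner, take $S=\{c\}$. Otherwise $C-\{c\}$ is a key, lock, or pick, and since $C$ is large its level is at least $K+2$. Let $z$ be its last candidate.

Under a successful partition, $c$ wins some round that has more than one candidate. For if $c$ were alone in all of its rounds, the parts would be $\{c\}$ and $C-\{c\}$, and a member of the latter would reach the final. So $c$ wins some key, lock, or pick $S$, in which it is first. If $|S|>K$, use Lemma~\ref{l:gadgets}(2) to replace $S$ by a copy of $p$ in which $c$ is first. Next replace the last candidate of $S$ by $z$. This changes $S$ only by a renaming, so $c$ still wins $S$.

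The set $C-S$ omits $c$ and $z$. It retains at least two members of the next-to-last component of $C-\{c\}$, and the voters order these oppositely. So $C-S$ has no last candidate, and hence no winner. The partition $(C-S,S)$ therefore succeeds in both versions.
\end{proof}

\subsection{Partition of Voters}

By Theorem~\ref{t:twelve}, no such collapse to $\p$ can be forced for partition of voters unless $\p=\np$. A collapse to subexponential time, at infinitely many input lengths, can be forced. So Theorem~\ref{t:eight} is best possible too, provided SAT is exponentially hard.

\begin{theorem}\label{t:pv}
Let $\Phi$ be a voter-partition type. There are fair systems $\A$, resistant to $\Phi$, and $\B$, resistant to $\ccac$, such that for every fair blend $\HH$ of $\A$ and $\B$, at least one of $\Phi(\HH)$ and $\ccac(\HH)$ is not exponentially hard.
\end{theorem}

The proof reuses the picks and is given in Appendix~\ref{a:defer}.

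\section{Conclusions}

Unless $\p=\np$, names are essential to the general inheritance theorem for hybrid elections. Without them, the adding and deleting types retain exponential hardness and the voter-partition types can be kept outside $\p$. Under the stated assumptions, the voter-partition types need not retain exponential hardness, and the candidate-partition types need not stay outside $\p$.

Two questions remain. Is $\np$-hardness under uniform reductions fairly inheritable on the eight adding and deleting types? And can a fixed switch cover all twenty types for well-behaved constituents?

\appendix
\section{Deferred Proof of Theorem~\ref{t:pv}}\label{a:defer}

We use the notation of Section~\ref{ss:pc}. The plan is to encode $Z$ in elections that have few candidates and many voters, and whose votes include all the true picks on those candidates.

\paragraph{Tall keys and locks.}
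Every true pick of level $\ell$ has $m_\ell=\ell^2+3\ell/2+2$ candidates. Number them so that one vote is $\rho=(1>2>\dots>m_\ell)$. Let $\Pi_\ell$ be the set of other votes obtained in this way from the true picks of level $\ell$. Then $|\Pi_\ell|\le4^\ell$. Each vote in $\Pi_\ell$ begins with $1$, ends with $m_\ell$, and does not have $2$ in second place.

Let $u_1,u_2,\dots$ list in lexicographic order the votes other than $\rho$ that begin with $1>2$ and end with $m_\ell$. There are more than $5\cdot2^{\ell^2}$ of them. One can convert between $j$ and $u_j$ in time polynomial in $m_\ell$.

Let $x$ be admissible, of length $r\ge2^{16}$. (The reductions handle the finitely many shorter strings by table lookup.) Let $\ell\in\Lambda$ be the unique value with $2^\ell\le r<2^{\ell^2}$. Let $V(x)$ consist of two copies of $\rho$ and one copy of each vote in
\[
\Pi_\ell\ \cup\ \{u_{5r}\}\ \cup\ \{u_{5i-4+x_i}:1\le i\le r\}.
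\]
If $R(x,w)$ holds, adding the votes $u_{5i-2+w_i}$ for $1\le i\le r$ gives a \emph{tall key} of level $\ell$. Adding both $u_{5i-2}$ and $u_{5i-1}$ for all these $i$ gives the \emph{tall lock} for $x$. Again all renamed copies count.

A tall key of level $\ell$ has between $2^\ell$ and $2^{\ell^2+2}$ votes, and an even number $m_\ell\le2\ell^2$ of candidates. Its only repeated vote is $\rho$, which determines the numbering of the candidates and thus $r$, $x$, and $w$. Since $4^\ell\le r^2$, tall keys can be recognized, and tall locks constructed, in polynomial time. Since $\rho$ is also the only repeated vote of a tall lock, some of the votes of the tall lock for $x$ form a tall key if and only if $x\in Z$.

\paragraph{The systems.}
Suppose $\Phi$ is constructive. Under $\A$, a lone candidate wins, the first candidate wins a tall key, and there are no other winners. Under $\B$, the first candidate also wins each true pick.

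Suppose $\Phi$ is destructive. Under $\A$, the last candidate wins a tall key. In any other election that has at least one vote and does not have exactly two candidates, the first candidate wins if there is one. There are no other winners. The system $\B$ is the same, except that a true pick is won by its last candidate instead of its first.

In both cases, map $x$ to its tall lock with candidate $1$ distinguished. In the constructive case, candidate $1$ is the only possible survivor, and it survives exactly when a part is a tall key. In the destructive case, if no part is a tall key, then $1$ is alone in the final and wins. If a part is a tall key, then $m_\ell$ reaches a final of at most two candidates, and $1$ does not win it. So $\A$ resists $\Phi$.

The pick instances show that $\B$ resists $\ccac$. Here we distinguish the first candidate in the constructive case and the last in the destructive case. As before, all these reductions also show susceptibility.

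\paragraph{Blends.}
Let $\HH$ be a fair blend of $\A$ and $\B$. It can differ from $\A$ only on true picks. Call a true pick \emph{active} if $\HH$ agrees with $\B$ on it.

\emph{Case 1: Only finitely many levels have an active pick.}
Consider a successful action in a $\ccac$ instance of length $N$. If the resulting election is a lone candidate, a tall key, or an active pick, it has $O(\log^2N)$ candidates. Any other success occurs in the destructive construction, with $c$ first. In that event adding at most one spoiler suffices, since $c$ wins uniquely whenever it is first, there is a vote, and the number of candidates is odd. So $\ccac(\HH)$ is decidable in time $N^{O(\log^2N)}$ and is not exponentially hard.

\emph{Case 2: Infinitely many levels have an active pick.}
We first limit the partitions that need to be tried.

\begin{claim}\label{c:parts}
If some partition of voters succeeds under $\HH$, then one succeeds in which a part has at most two votes or is a tall key whose level has no active pick.
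\end{claim}

\begin{proof}
Let $\Phi$ be constructive. With one candidate, every partition succeeds. Otherwise $c$ must win a part, which is therefore a pick or a tall key. A pick has two votes. If the part is a tall key whose level has an active pick, then two of its votes form that pick, with $c$ first. Split off these two votes instead. The remaining votes include one that ranks $c$ first, so no other candidate survives, and $c$ wins the final.

Let $\Phi$ be destructive. With at most five votes, every partition has a part of at most two votes. With more votes and at most two candidates, all partitions have the same outcome. So assume at least six votes and three candidates.

Any part of at most two votes with a unique winner $d\ne c$ gives success. Indeed, the other part is not a pick and so has at most one winner. The final is then $\{d\}$ or has two candidates, and $c$ does not win it.

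If some vote does not rank $c$ first, split off that vote. Otherwise $c$ is first, and a successful partition must have a part that is a true pick or a tall key, since otherwise $c$ is alone in the final and wins. If that part is a tall key whose level has an active pick, split off the two votes that form this pick. Its unique winner is its last candidate, which is not $c$.
\end{proof}

The following algorithm therefore decides $\Phi(\HH)$. First, try all partitions with a part of at most two votes. Second, if there are $m_\ell$ candidates and at least $2^\ell$ votes for some $\ell\in\Lambda$, test whether level $\ell$ has an active pick. This takes polynomial time, since there are at most $4^\ell$ picks to check. If it has none, try all partitions with a part of at most $2^{\ell^2+2}$ votes.

Let $\ell$ be a level with an active pick, and let $N=2^{\ell^2}-1$. On inputs of length at most $N$, the second search never runs for level $\ell$, because that level has an active pick. It never runs for a higher level, because there are too few votes. Every lower level $\ell'$ satisfies $\ell'^2\le\ell$. So the running time on these inputs is
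\[
N^{O(2^\ell)}=2^{2^{O(\sqrt{\log N})}}=2^{N^{o(1)}}.
\]
This holds for infinitely many $N$, so $\Phi(\HH)$ is not exponentially hard. This completes the proof of Theorem~\ref{t:pv}.\qed

\end{document}
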